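# Batched Best Arm Identification with a Sharp High-Probability Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for best arm identification hold either in expectation or with probability $1-\delta$. Jin et al. (2024) showed that three batches in expectation suffice for the optimal expected sample complexity $T^*\log(1/\delta)$ as $\delta\to0$. We ask what it costs to have a bound of the second kind as well. For any number of Gaussian arms, we propose Safe-BBAI, which uses $(1+o(1))T^*\log(1/\delta)$ pulls in expectation and at most $(4+o(1))T^*\log(1/\delta)$ pulls with probability $1-\delta$. The factor $4$ cannot be improved, even by a fully sequential algorithm that gives up optimality in expectation. The second guarantee is paid for in batches. For each fixed factor $C>4$, a number of batches logarithmic in $T^*$ is sufficient, and it is necessary on every instance however small $\delta$ is. For two arms we determine the exact number of batches.

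## 1 Introduction

In best arm identification (BAI), a learner samples $n\ge2$ arms with unknown means $\mu=(\mu_1,\dots,\mu_n)$ and must name the arm with the largest mean. An *instance* is a mean vector with a unique best arm. We label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$, and write $\Delta_i=\mu_1-\mu_i$ and $L=\log(1/\delta)$. An algorithm is *$\delta$-correct* if on every instance it returns the best arm with probability at least $1-\delta$. In batched BAI (BBAI), the pulls of a batch are fixed before any of their rewards are seen. We denote the numbers of pulls and batches by $N_\delta$ and $B_\delta$.

Garivier and Kaufmann (2016) proved that the best possible limit of $\mathbb E_\mu[N_\delta]/L$ is a characteristic time $T^*(\mu)$. For unit-variance Gaussian rewards,
$$
T^*(\mu)=\min\Big\{\sum_{i=1}^n y_i:\ y\in(0,\infty)^n,\ \ \frac2{y_1}+\frac2{y_j}\le\Delta_j^2\ \text{ for all } j\ne1\Big\}. \tag{1}
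$$
An algorithm that attains this limit on every instance is *asymptotically optimal*. The Tri-BBAI algorithm of Jin et al. (2024) is asymptotically optimal and uses $3+o(1)$ batches in expectation.

Earlier elimination algorithms use about $\log(1/\Delta_2)$ batches, and their sample bounds hold with probability $1-\delta$. Jin et al. point out that such a bound leaves the expectation uncontrolled. The converse is also true: a bound on the expectation says little about events of probability near $\delta$. An experimenter who reserves a budget in advance, and regards running out as a failure, needs the quantile
$$
q_\delta(\mu)=\min\{s:\mathbb P_\mu(N_\delta>s)\le\delta\},\qquad T^{\rm hp}(\mu)=\limsup_{\delta\to0}\frac{q_\delta(\mu)}{L}.
$$
This raises a first question.

> *How small can $T^{\rm hp}/T^*$ be, and can an asymptotically optimal algorithm attain that value?*

The first batch is chosen without data, so we fix a scale $T_{\min}>0$ below which we do not insist on adaptivity. We call an algorithm *$(C,T_{\min})$-safe* if
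$$
T^{\rm hp}(\mu)\le C\max\{T^*(\mu),T_{\min}\}\quad\text{for every instance }\mu. \tag{2}
$$

> *Does a constant number of batches still suffice as $\delta\to0$ when the algorithm must be safe?*

Our **main contributions** are as follows.

- We propose Safe-BBAI, which is asymptotically optimal and has $T^{\rm hp}\le4T^*$ on every instance. For every $n$, no $\delta$-correct algorithm achieves a factor below $4$. To our knowledge, the optimal factor was unknown, and no asymptotically optimal algorithm for general $n$ was known to have any finite factor.
- For $C>4$, Safe-BBAI is $(C,T_{\min})$-safe with about $\log(T^*/T_{\min})/\log(C/4)$ batches. Every safe algorithm needs $\log(T^*/T_{\min})/\log(4C)$ batches on every instance. Unlike earlier gap-dependent lower bounds, this one does not vanish as $\delta\to0$. In particular, no three-batch algorithm is safe.
- For two arms, we find the exact limiting number of batches. It diverges as $C\downarrow4$.

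**Table 1.** Behavior as $\delta\to0$, with pulls in units of $L$. A dash means that no bound is stated.

| Algorithm | Expected pulls | Pulls w.p. $1-\delta$ | Batches |
|---|---|---|---|
| Jin et al. (2019) | – | $O(T^*)$ | $O(\log(1/\Delta_2))$ |
| Track-and-Stop | $T^*$ | can be $\infty$ (Prop. 4.4) | sequential |
| Tri-BBAI | $T^*$ | not safe (Thm. 4.2) | $3$ |
| Tuynman and Degenne (2025) | $O(T^*)$ | – | $O(\log(T^*/T_{\min}))$ |
| **Safe-BBAI**, $C=4$ | $T^*$ | $4T^*$ | $O(L^{1/3})$ |
| **Safe-BBAI**, $C>4$ | $T^*$ | as in (2) | $\frac{\log(T^*/T_{\min})}{\log(C/4)}+O_C(1)$ |
| **Lower bounds** | – | (2) forces $C\ge4$ | $\frac{\log(T^*/T_{\min})}{\log(4C)}$ |

## 2 Related Work

High-probability bounds are the usual guarantee for elimination and confidence-bound methods (Even-Dar et al., 2006; Karnin et al., 2013; Jamieson et al., 2014). Their leading term is a multiple of $L\sum_{i>1}\Delta_i^{-2}$, and hence of $T^*L$, with a constant that is not optimized. The finer gap-entropy results (Chen et al., 2017; Aronow et al., 2026) also hold up to constant factors. The sharp constant in expectation is attained by Track-and-Stop (Garivier and Kaufmann, 2016) and by the top-two method of Bandyopadhyay et al. (2024), among others.

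Balagopalan et al. (2025) compare the two kinds of guarantee. They obtain exponentially tailed stopping times at the cost of logarithmic factors, and they list the high-probability complexity of Track-and-Stop and top-two methods as unresolved. In regret minimization, Fan and Glynn (2024) show that optimality in expectation forces heavy tails. At probability level $\delta$, we find no such conflict in the worst-case factor for BAI.

On the batched side, Agarwal et al. (2017) and Jin et al. (2019, 2025) give elimination algorithms with few batches. Tao et al. (2019) prove a lower bound of order $\log\Delta_2^{-1}/\log\log\Delta_2^{-1}$ for constant $\delta$. The closest lower bound to ours is due to Tuynman and Degenne (2025). It is instance dependent, but its denominator contains $\log\log(1/\delta)$, so it tends to zero with $\delta$. We take the scale $T_{\min}$ from their work. From both of these papers we take the idea of limiting each batch by comparison with an easier instance.

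## 3 Achieving Both Guarantees with Logarithmically Many Batches

### 3.1 Reward Distribution

Arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards, with $\mu\in\mathbb R^n$. All limits are taken as $\delta\to0$ with $\mu$, $C$ and $T_{\min}$ fixed. Set
$$
b=\lceil L^{2/3}\rceil,\qquad M=n+\lceil\sqrt L\rceil,\qquad \epsilon=L^{1/8}/\sqrt b,
$$
$$
\beta=\tfrac12\Big(\sqrt{2\log(2/\delta)}+(1+L^{1/8})\sqrt{nM}\Big)^2,\qquad h=b/\beta .
$$
Then $\beta/L\to1$, $\epsilon\to0$, $h\to0$ and $Mh\to\infty$. We group the pulls of each arm into *blocks* of length $b$. Let $X_{ik}$ be the mean reward of the $k$-th block of arm $i$, for $k\le M$.

### 3.2 The Proposed Algorithm

There is a simple reason to expect the factor $4$: with probability about $\delta$, a gap looks half as large as it is. Attaining this factor for $n\ge3$ is harder. The optimal allocation is not monotone in the gaps, and the estimates can be wrong in different ways at different times. Pulls made under one wrong estimate cannot be recovered when the next one appears.

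Safe-BBAI is built on a deterministic rule, Balance, which reads the rows of a table $(\tilde X_{ik})$ from left to right. At any moment, $x_i$ is the average of the entries read from row $i$, $y_i$ is $h$ times their number, and $u_i=\sqrt{2/y_i}$.

> **Algorithm 1: Balance**
>
> Read the first entry of each row. Then repeat:
> 1. Let the *leader* be $a\in\arg\max_i(x_i+u_i)$.
> 2. If $y_a^2<\sum_{i\ne a}y_i^2$, read the next entry of row $a$.
> 3. Otherwise let the *challenger* be $j\in\arg\min_{i\ne a}\{(x_a-x_i)^2-u_i^2\}$. If $(x_a-x_j)^2-u_j^2>u_a^2$, stop and return $a$. If not, read the next entry of row $j$.
>
> Ties are broken by index. The run is abandoned once $M$ entries have been read.

Several ingredients are known. Jourdan and Degenne (2023) choose the leader by an upper confidence bound. The test in Step 2 is the Gaussian optimality condition used by Chen and Ryzhov (2019) and Bandyopadhyay et al. (2024). The stopping condition is Chernoff's rule. The challenger index in Step 3 is what lets us control the cost when the leader is wrong. Algorithm 2 keeps the pilot, plan and fallback structure of Tri-BBAI.

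> **Algorithm 2: Safe-BBAI.** Input: $\delta\in(0,1)$, $C\ge4$, $T_{\min}>0$. Put $\gamma=C/4$.
>
> **Stage I.** Pull one block of each arm and set $\hat\mu_i=X_{i1}$. Run Balance on the table whose $i$-th row is constantly $\hat\mu_i$. Its sequence of reads, including the first $n$, is the *plan*. Let $\bar s$ be its length.
>
> **Stage II** (skipped if $C=4$). Put $s_0=n$ and
> $$s_q=\min\big\{\bar s,\ n+\lceil\gamma^{q-1}(C-4)T_{\min}/h\rceil\big\}.$$
> For $q=1,2,\dots$, pull blocks $s_{q-1}+1,\dots,s_q$ of the plan in one batch, skipping empty batches. Leave the stage once $s_q=\bar s$ or some pulled block has $|X_{ik}-\hat\mu_i|>\epsilon$.
>
> **Stage III.** Let $\tilde X_{ik}=\hat\mu_i$ if $|X_{ik}-\hat\mu_i|\le\epsilon$, and $\tilde X_{ik}=X_{ik}$ otherwise. Run Balance on $\tilde X$. Reuse the blocks already pulled, and pull each missing block in its own batch. If Balance stops, return its answer.
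>
> **Stage IV.** For $r=1,2,\dots$, pull each arm $2^r$ fresh times in one batch. Return an arm if its mean in this batch exceeds all the others by more than $\theta_r=2\sqrt{2^{-r}\log(2^{r+1}n/\delta)}$.

**Stage I: Planning.** We compute what Balance would request if the pilot estimate were exact.

**Purpose.** On exact data, Balance never overshoots the optimal allocation by more than a rounding error (Lemma B.2). A good pilot therefore gives an asymptotically optimal plan.

**Stage II: Executing the plan in installments.** The installments grow geometrically, and each is checked against the pilot.

**Purpose.** The pilot is wrong with probability far larger than $\delta$. With installments, at most one batch is wasted, and its size is controlled by the part of the plan already checked.

**Stage III: Completing the run.** Typically every block is rounded to the pilot value, so this stage needs no new pulls.

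**Purpose.** On atypical data Balance departs from the plan, but with probability $1-\delta/2$ its total cost stays within a factor $4+o(1)$ of $T^*L$ (Lemma B.1).

**Stage IV: Uniform exploration.** This stage is reached only if Balance is abandoned.

**Purpose.** It keeps the expected cost finite on the failure event.

### 3.3 Theoretical Guarantees of Safe-BBAI

**Theorem 3.1 (Correctness).** Safe-BBAI is $\delta$-correct for every $\delta\in(0,1)$.

**Theorem 3.2 (Asymptotic Sample Complexity).** On every instance, $\limsup_{\delta\to0}\mathbb E_\mu[N_\delta]/L\le T^*(\mu)$.

**Theorem 3.3 (High-Probability Sample Complexity).** On every instance,
$$
T^{\rm hp}(\mu)\le4T^*(\mu)+(C-4)\max\{T^*(\mu),T_{\min}\}.
$$
Thus Safe-BBAI is $(C,T_{\min})$-safe, and $C=4$ gives $T^{\rm hp}\le4T^*$.

**Theorem 3.4 (Batch Complexity).** If $C>4$, then on every instance
$$
\limsup_{\delta\to0}\mathbb E_\mu[B_\delta]\le3+\frac1{\log(C/4)}\log_+\frac{T^*(\mu)}{(C-4)T_{\min}},
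$$
where $\log_+=\max\{\log,0\}$. If $C=4$, then $\mathbb E_\mu[B_\delta]=O(L^{1/3})$.

**Remark 3.5.** If the means lie in $[0,1]$, then (1) gives $2n\le T^*\le4n/\Delta_2^2$. Taking $T_{\min}=2n$ and any fixed $C>4$ yields $T^{\rm hp}\le CT^*$ with $O(1+\log(1/\Delta_2))$ batches. This is the batch complexity of elimination, now combined with asymptotic optimality.

## 4 The Price of Safety: Lower Bounds on Samples and Batches

The lower bounds in this section need correctness only for $\delta$ below an instance-dependent threshold. This is the form of correctness that Tri-BBAI has.

**Theorem 4.1 (Optimality of the Factor Four).** Every $\delta$-correct algorithm satisfies $\liminf_{\delta\to0}q_\delta(\mu)/L\ge32/\Delta_2^2$ on every instance. Consequently, for every $n\ge2$ and $T_{\min}>0$, no $\delta$-correct algorithm is $(C,T_{\min})$-safe with $C<4$.

**Theorem 4.2 (Batch Lower Bound).** Let $C\ge1$ and $p\in(0,1]$. Suppose a $\delta$-correct algorithm satisfies $\mathbb P_\lambda(N_\delta>tL)=O(\delta^p)$ for every instance $\lambda$ and every $t>C\max\{T^*(\lambda),T_{\min}\}$. Then on every instance $\mu$, with probability tending to one,
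$$
B_\delta\ge\frac{\log(T^*(\mu)/T_{\min})}{\log(4C/p)}.
$$

Safe algorithms satisfy the hypothesis with $p=1$. For fixed $C>4$, Theorems 3.4 and 4.2 therefore determine the order of the batch complexity in $T^*/T_{\min}$. The ratio of their leading terms tends to one as $C$ grows. An algorithm with $3+o(1)$ expected batches on all instances violates the hypothesis for every choice of $C$, $T_{\min}$ and $p$.

For two arms, the bounds can be made to meet.

**Theorem 4.3 (Exact Batch Complexity for Two Arms).** Let $n=2$ and $C>4$. For an instance with $T^*(\mu)>CT_{\min}$, put
$$
\kappa(\mu)=\frac{2}{\log C}\,\log\frac{(\sqrt C-1)\sqrt{T^*(\mu)/(CT_{\min})}-1}{\sqrt C-2}.
$$
Every $\delta$-correct, asymptotically optimal, $(C,T_{\min})$-safe algorithm has $\liminf_{\delta\to0}\mathbb E_\mu[B_\delta]\ge2+\lceil\kappa(\mu)\rceil$. A single such algorithm has $\limsup_{\delta\to0}\mathbb E_\mu[B_\delta]\le3+\lfloor\kappa(\mu)\rfloor$ on all these instances.

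The two bounds coincide unless $\kappa(\mu)$ is an integer. For example, $C=9$ and $T^*=10^4T_{\min}$ require exactly six batches.

Finally, full adaptivity alone does not give safety. Let $w^*(\mu)$ be the minimizer in (1), normalized to sum to one. The next statement covers Track-and-Stop. It concerns the instances that Jin et al. (2024) use to show that elimination may never stop.

**Proposition 4.4.** Let $n\ge3$. Suppose a $\delta$-correct algorithm has a sampling rule that does not depend on $\delta$, and that its sampling proportions converge almost surely to $w^*(\mu)$ on every instance $\mu$. Then $q_\delta(\lambda)/L\to\infty$ whenever $\lambda_1>\lambda_2=\lambda_3\ge\dots\ge\lambda_n$.

## 5 Conclusion, Limitations, and Future Work

For Gaussian BAI, the best factor in a high-probability sample bound is $4$, and it is compatible with exact optimality in expectation. Any finite factor raises the limiting number of batches from a constant to order $\log(T^*/T_{\min})$.

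Our results are asymptotic with $n$ fixed. We have not tuned the lower-order terms or run experiments. The factor $4$ is optimal in the worst case for each $n$, and we do not claim that it is optimal on each instance when $n\ge3$. For $n\ge3$, the two batch bounds also differ in the base of the logarithm.

It would be interesting to close that gap and to find the optimal factor for other exponential families.

## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
- P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- K. Balagopalan, T. N. Nguyen, Y. Zhao, K.-S. Jun. Fixing the loose brake: exponential-tailed stopping time in best arm identification. ICML, 2025.
- A. Bandyopadhyay, S. Juneja, S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. NeurIPS, 2024.
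- L. Chen, J. Li, M. Qiao. Towards instance optimal bounds for best arm identification. COLT, 2017.
- Y. Chen, I. O. Ryzhov. Complete expected improvement converges to an optimal budget allocation. Adv. Appl. Probab., 2019.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. Operations Research, 2024.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- W. Hoeffding. Lower bounds for the expected sample size and the average risk of a sequential procedure. Ann. Math. Statist., 1960.
- K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.
- T. Jin, J. Shi, X. Xiao, E. Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.
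- T. Jin, Y. Yang, J. Tang, X. Xiao, P. Xu. Optimal batched best arm identification. NeurIPS, 2024. arXiv:2310.14129.
- T. Jin, Q. Zhang, D. Zhou. Breaking the $\log(1/\Delta_2)$ barrier: better batched best arm identification with adaptive grids. ICLR, 2025.
- M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. NeurIPS, 2023.
- Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS, 2019.
- A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

# Appendix

**Notations.** For $y\in[0,\infty)^n$, write $|y|=\sum_iy_i$ and $\|y_{-i}\|_2=(\sum_{j\ne i}y_j^2)^{1/2}$. Rows of a table carry the inner product $\langle\xi,\xi'\rangle=\frac h2\sum_{k\le M}\xi_k\xi'_k$ and its norm $\|\cdot\|$. A table $\tilde X$ is *consistent with $\mu$* if its error rows $\xi_i=(\tilde X_{ik}-\mu_i)_{k\le M}$ satisfy $\sum_i\|\xi_i\|^2\le1$.

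## A Properties of $T^*(\mu)$

Put $v=2/y_1$ in (1). We then minimize $2/v+\sum_{j\ne1}2/(\Delta_j^2-v)$ over $v\in(0,\Delta_2^2)$. Setting the derivative to zero shows that the minimizer $y^*$ satisfies
$$
\frac2{y_1^*}+\frac2{y_j^*}=\Delta_j^2\quad(j\ne1),\qquad y_1^*=\|y_{-1}^*\|_2. \tag{3}
$$
The constraint for $j=2$, and the feasible point $y_1=4/\Delta_2^2$, $y_j=4/\Delta_j^2$, give
$$
\frac8{\Delta_2^2}\le T^*(\mu)\le\frac4{\Delta_2^2}+\sum_{j\ne1}\frac4{\Delta_j^2}. \tag{4}
$$
Now let $J\subseteq\{2,\dots,n\}$, and let $m_j\ge0$ satisfy $\sum_{j\in J}m_j^2=1$. By Cauchy–Schwarz, $(m_j^2y_1^*+y_j^*)(1/y_1^*+1/y_j^*)\ge(1+m_j)^2$. Using (3) and summing over $J$ gives
$$
T^*(\mu)\ge2\sum_{j\in J}\frac{(1+m_j)^2}{\Delta_j^2}. \tag{5}
$$
Finally, $T^*$ is monotone and homogeneous in the gaps, so it is continuous at every instance.

## B Proof of Theorems in Section 3

We use two deterministic lemmas, proved in Appendix D. The first is the main step of the paper.

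**Lemma B.1.** If the table is consistent with an instance $\mu$, then Balance never returns a suboptimal arm, and $|y|\le4T^*(\mu)+2nh$ throughout its run.

**Lemma B.2.** If row $i$ of the table is constantly $\nu_i$ for an instance $\nu$, then $|y|\le T^*(\nu)+2nh$ throughout the run.

### B.1 Proof of Theorem 3.1

The $nM$ variables $\sqrt b\,(X_{ik}-\mu_i)$ are independent standard Gaussians. By Gaussian concentration of the Euclidean norm, the event
$$
\mathcal E=\Big\{\Big(b\sum_{i,k}(X_{ik}-\mu_i)^2\Big)^{1/2}\le\sqrt{nM}+\sqrt{2\log(2/\delta)}\Big\}
$$
has probability at least $1-\delta/2$. Rounding changes each entry by at most $\epsilon$. On $\mathcal E$, the triangle inequality therefore gives $b\sum_{i,k}(\tilde X_{ik}-\mu_i)^2\le2\beta$. This says that $\tilde X$ is consistent with $\mu$. By Lemma B.1, Stage III does not err on $\mathcal E$.

In round $r$ of Stage IV, let $\mathcal G_r$ be the event that for some $j\ne1$ the mean of arm $1$ exceeds that of arm $j$ by at most $\Delta_j-\theta_r$. Then
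$$
\mathbb P_\mu(\mathcal G_r)\le n\,e^{-2^r\theta_r^2/4}=\delta/2^{r+1}.
$$
An error in round $r$ implies $\mathcal G_r$, so Stage IV errs with probability at most $\delta/2$.

The sequence $\theta_r$ decreases to zero. Once $\theta_r\le\Delta_2/2$, round $r$ stops outside $\mathcal G_r$, and hence with probability at least $3/4$. The first such round has $2^r=O(L)$. So Stage IV stops almost surely and, when entered, uses $O(L)$ pulls in expectation. ∎

### B.2 Proof of Theorems 3.2 and 3.4

Let $\mathcal T$ be the event that $|X_{ik}-\mu_i|\le\epsilon/2$ for all $i\le n$ and $k\le M$. Then $\mathbb P_\mu(\mathcal T^c)\le2nMe^{-L^{1/4}/8}$, which decays faster than any power of $L$.

Stages I–III use at most $2Mb=O(L^{7/6})$ pulls. Stage IV uses fresh rewards and $O(L)$ expected pulls. Hence $\mathcal T^c$ contributes $o(1)$ to both $\mathbb E_\mu[N_\delta]$ and $\mathbb E_\mu[B_\delta]$.

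On $\mathcal T$, every entry is rounded to its pilot value, so the run in Stage III is the plan. Moreover $T^*(\hat\mu)=T^*(\mu)+o(1)$ uniformly on $\mathcal T$. Lemma B.2 gives $\bar sh\le T^*(\mu)+o(1)$. This is less than $Mh$ for small $\delta$, so the run stops, and
$$
N_\delta=\beta h\bar s\le(T^*(\mu)+o(1))L.
$$
This proves Theorem 3.2.

If $C=4$, then $B_\delta\le\bar s=O(1/h)=O(L^{1/3})$ on $\mathcal T$. If $C>4$, let $q\ge1$ be the least integer with $\gamma^{q-1}(C-4)T_{\min}>T^*(\mu)$. For small $\delta$ we have $s_q=\bar s$ on $\mathcal T$, and Stage III pulls nothing. Thus $B_\delta\le1+q$ on $\mathcal T$, which proves Theorem 3.4. ∎

### B.3 Proof of Theorem 3.3

Work on $\mathcal E$, and let $R$ be the number of entries read in Stage III. Lemma B.1 gives $Rh\le4T^*(\mu)+2nh$. This is less than $Mh$ for small $\delta$, so Stage IV is not reached. If Stage II is skipped or pulls nothing, the claim follows.

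Otherwise let $q$ index the last batch of Stage II. The first $s_{q-1}$ blocks of the plan were all rounded to their pilot values. The run in Stage III therefore begins with the same $s_{q-1}$ reads. It follows that $s_{q-1}\le R$ and that at most $R+s_q-s_{q-1}$ blocks are pulled in total. By the choice of $s_q$,
$$
s_q-s_{q-1}\le1+\max\{(C-4)T_{\min}/h,\ (\gamma-1)s_{q-1}\}.
$$
Since $4(\gamma-1)=C-4$, we obtain
$$
N_\delta/\beta\le4T^*(\mu)+(C-4)\max\{T^*(\mu),T_{\min}\}+(2\gamma n+1)h
$$
with probability at least $1-\delta/2$. ∎

## C Proof of Theorems in Section 4

Order the pulls within each batch by arm index. Let $\mathcal F_s$ be generated by the algorithm's random seed and its first $s$ rewards, and let $\mathbf N(s)$ be the vector of pull counts. For a reference instance $\mu$, put
$$
D(y,\lambda)=\tfrac12\sum_iy_i(\mu_i-\lambda_i)^2.
$$
We use the following form of the change of measure of Lai and Robbins (1985). It holds along any sequence $\delta\to0$.

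**Lemma C.1.** Let $p>0$. Below, $\sigma$ is a bounded stopping time and $A\in\mathcal F_\sigma$, and both may depend on $\delta$.

1. If $D(\mathbf N(\sigma),\lambda)\le p'L$ on $A$ for a constant $p'<p$, and $\mathbb P_\lambda(A)=O(\delta^p)$, then $\mathbb P_\mu(A)\to0$.
2. Let $t\ge0$. Let $\Lambda$ be a set of instances such that each $y$ with $|y|\le t$ has $D(y,\lambda)<p$ for some $\lambda\in\Lambda$. Then there is $t'>t$ with the following property. If $\sigma\le t'L$ on $A$, and $\mathbb P_\lambda(A)=O(\delta^p)$ for each $\lambda\in\Lambda$, then $\mathbb P_\mu(A)\to0$.

One standard consequence is that every $\delta$-correct algorithm satisfies
$$
\mathbb P_\mu(N_\delta\le tL)\to0\qquad\text{for }t<T^*(\mu). \tag{6}
$$
Indeed, each $y$ with $|y|\le t$ violates the constraint in (1) for some $j$. Moving $\mu_1$ and $\mu_j$ just past their $y$-weighted average gives an instance $\lambda$ with $D(y,\lambda)<1$ whose best arm is not arm $1$. (If both weights vanish use any average, and perturb slightly to break ties.) Apply part 2 with $p=1$ to the event that $N_\delta\le tL$ and arm $1$ is returned. Then add the error probability under $\mu$.

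### C.1 Proof of Theorem 4.1

We use an intermediate instance, as in the classical bound of Hoeffding (1960). Call the given instance $\lambda$, and let $\Delta=\lambda_1-\lambda_2$. Suppose that $q_\delta(\lambda)\le tL$ along a sequence $\delta\to0$, where $t<32/\Delta^2$.

Form $\mu$ from $\lambda$ by lowering arm $1$ and raising arm $2$, each by $\Delta/4$. Form $\lambda'$ in the same way with shifts $(1/2+\eta)\Delta$, so that its best arm is arm $2$. For small $\eta>0$ and all $|y|\le t$,
$$
\max\{D(y,\lambda),D(y,\lambda')\}\le t(1/4+\eta)^2\Delta^2/2<1.
$$
Let $\sigma=\min\{N_\delta,\lfloor tL\rfloor\}$. Let $A$ be the event that $N_\delta\le tL$ and arm $1$ is returned. Then $\mathbb P_{\lambda'}(A)\le\delta$ and $\mathbb P_\lambda(A^c)\le2\delta$. By Lemma C.1, both $\mathbb P_\mu(A)$ and $\mathbb P_\mu(A^c)$ tend to zero, a contradiction.

For the second claim, let $\Delta_2\to0$ while the other gaps stay fixed. By (4), $T^*=(8+o(1))/\Delta_2^2\to\infty$, so (2) forces $C\ge4$. ∎

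### C.2 Proof of Theorem 4.2

Let $N^{(k)}$ be the number of pulls in the first $k$ batches, with $N^{(k)}=N_\delta$ for $k\ge B_\delta$. Write $N^{(k)}\lesssim tL$ if $\mathbb P_\mu(N^{(k)}>t'L)\to0$ for every $t'>t$. Define
$$
\psi(t)=\sup_{|y|\le t}\ \inf\{T^*(\lambda):D(y,\lambda)<1\}.
$$

**Step 1: One batch.** We show that
$$
N^{(k)}\lesssim tL\quad\Longrightarrow\quad N^{(k+1)}\lesssim C\max\{T_{\min},\psi(t/p)\}\,L. \tag{7}
$$
Fix $t''>C\max\{T_{\min},\psi(t/p)\}$ and let $\Lambda=\{\lambda:C\max\{T^*(\lambda),T_{\min}\}<t''\}$. By the definition of $\psi$, this set meets the condition of Lemma C.1(2). Take $t'$ from that lemma and put
$$
\sigma=\min\{N^{(k)},\lfloor t'L\rfloor\},\qquad A=\{N^{(k)}\le t'L,\ N^{(k+1)}>t''L\}.
$$
Batch $k+1$ is chosen from the results of the first $k$ batches, so $A\in\mathcal F_\sigma$. Since $A$ implies $N_\delta>t''L$, we have $\mathbb P_\lambda(A)=O(\delta^p)$ for all $\lambda\in\Lambda$. Hence $\mathbb P_\mu(A)\to0$, which proves (7).

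**Step 2: $\psi(t)\le4t$.** The function $F(v)=\sum_{i=1}^n2/(\Delta_i+v)^2$, where $\Delta_1=0$, decreases continuously from $\infty$ to $0$ on $(0,\infty)$. Take $v$ with $F(v)>t$. If $|y|\le t$, then some arm $i$ has $y_i<2/(\Delta_i+v)^2$.

Form $\lambda$ by raising this arm to $\mu_1+v$. Then $D(y,\lambda)<1$, and the gaps of $\lambda$ are $\Delta_j+v$ for $j\ne i$. By (4), $T^*(\lambda)\le4/v^2+2F(v)\le4F(v)$. Now let $F(v)\downarrow t$.

**Step 3: Induction.** Starting from $N^{(0)}=0$, the first two steps give $N^{(k)}\lesssim CT_{\min}(4C/p)^{k-1}L$ for $k\ge1$. By (6), $\mathbb P_\mu(B_\delta\le k)\to0$ whenever $T_{\min}(4C/p)^k<T^*(\mu)$. ∎

### C.3 Proof of Theorem 4.3

Here $T^*=8/\Delta_2^2$. For $T>0$, define
$$
t_1(T)=CT_{\min},\qquad t_{k+1}(T)=C\big(T^{-1/2}+t_k(T)^{-1/2}\big)^{-2}.
$$
While $t_k<T$, we have $t_{k+1}>(C/4)t_k\ge CT_{\min}$. The numbers $g_k=\sqrt{T/t_k}$ obey $g_{k+1}=(1+g_k)/\sqrt C$, so
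$$
g_k=\frac1{\sqrt C-1}+\Big(g_1-\frac1{\sqrt C-1}\Big)C^{-(k-1)/2}.
$$
For $T=T^*(\mu)$, it follows that $t_k-T$ has the same sign as $k-1-\kappa(\mu)$.

**Lower bound.** Moving each mean outward by $r/2$ gives $D(y,\lambda)=|y|r^2/8$. Hence $\psi(t)\le(T^*(\mu)^{-1/2}+t^{-1/2})^{-2}$.

The law of $N^{(1)}$ does not depend on the instance, and $T^*$ takes arbitrarily small values. Asymptotic optimality therefore forces $\mathbb E[N^{(1)}]=o(L)$. Apply (7) with $p=1$, starting from $t=0$. This gives $N^{(k+1)}\lesssim t_kL$ for $1\le k\le\lceil\kappa(\mu)\rceil$. These $t_k$ are below $T^*(\mu)$. By (6), $B_\delta\ge2+\lceil\kappa(\mu)\rceil$ with probability tending to one.

**Upper bound.** Let $\hat T=T^*(\hat\mu)$, which is almost surely finite, and let $\hat t_k=t_k(\hat T)$. Run Safe-BBAI with a different grid in Stage II:
$$
s_k=\bar s\ \text{ if }\hat t_k\ge\hat T,\qquad s_k=\min\{\bar s,\ 2\lceil\hat t_k/(2h)\rceil\}\ \text{ otherwise}.
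$$
The proofs of Theorems 3.1 and 3.2 do not use the grid, so they still apply. For $k=2+\lfloor\kappa(\mu)\rfloor$ and small $\delta$, continuity gives $\hat t_k>\hat T$ on $\mathcal T$. This proves the batch bound.

To prove safety, take any instance $\mu$ and work on $\mathcal E$. By (8) below, Balance keeps the two rows within one read of each other. Suppose Stage II proceeds from index $k\ge1$ to $k+1$. Then at least $\hat t_k/(2h)$ entries of each row were rounded to the pilot. Consistency gives $\frac{\hat t_k}4\sum_i(\hat\mu_i-\mu_i)^2\le1$, so
$$
\Delta_2\le|\hat\mu_1-\hat\mu_2|+\sqrt{8/\hat t_k}.
$$
This is equivalent to $\hat t_{k+1}\le CT^*(\mu)$. Thus the last index $k$ of Stage II satisfies $\hat t_k\le C\max\{T^*(\mu),T_{\min}\}$.

Lemma B.2 and the choice of grid give $s_kh\le\hat t_k+4h$. Lemma B.1 gives $Rh\le4T^*(\mu)+4h$, so Stage IV is not reached for small $\delta$. The plan and the run are both balanced, so at most $\max\{s_k,R\}+1$ blocks are pulled. This proves (2). ∎

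### C.4 Proof of Proposition 4.4

Fix $t>0$. Form $\mu$ from $\lambda$ by setting $\mu_1=\lambda_2-1$ and $\mu_2=\lambda_2+\eta$. The best arm of $\mu$ is arm $2$, and (4) gives $T^*(\mu)\ge8/\eta^2$. By (3), an arm with gap at least $1$ has optimal allocation at most $4$. So $w_1^*(\mu)\le\eta^2/2$.

Choose $\eta$ so small that $T^*(\mu)>t$ and $D(tw^*(\mu),\lambda)<1/2$. Put $\sigma=\min\{N_\delta,\lfloor tL\rfloor\}$ and
$$
A=\{N_\delta>tL,\ D(\mathbf N(\sigma),\lambda)\le L/2\}.
$$
By (6) and the convergence of the proportions, $\mathbb P_\mu(A)\to1$. By Lemma C.1(1), $\mathbb P_\lambda(A)\le\delta$ cannot hold along any sequence $\delta\to0$. Hence $q_\delta(\lambda)>tL$ for all small $\delta$. ∎

## D Proof of Supporting Lemmas

Two facts hold on every table. First, apart from the initial reads, row $i$ is read only when $y_i\le\|y_{-i}\|_2$. This is the test in Step 2, and in Step 3 it follows from $y_j\le y_a$. So at all times
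$$
y_i\le\|y_{-i}\|_2+h. \tag{8}
$$
Second, in Step 3 the leader has both the largest $y_i$ and the largest $x_i+u_i$. Therefore
$$
u_a\le u_i\quad\text{and}\quad x_a\ge x_i\qquad\text{for all }i. \tag{9}
$$

### D.1 Proof of Lemma B.1

For $v\in\{h,2h,\dots,Mh\}$, let $\phi_v$ be the row whose first $v/h$ entries equal $2/v$ and whose other entries vanish. Then
$$
x_i-\mu_i=\langle\xi_i,\phi_{y_i}\rangle,\qquad\langle\phi_v,\phi_{v'}\rangle=\frac2{\max\{v,v'\}}.
$$
In particular $|x_i-\mu_i|\le u_i\|\xi_i\|$, and $x_1+u_1\ge\mu_1$ at all times.

**Correctness.** Suppose Balance returns $a\ne1$. The challenger minimizes the index in Step 3, so (9) and Cauchy–Schwarz give
$$
x_a-x_1>\sqrt{u_a^2+u_1^2}\ge u_a\|\xi_a\|+u_1\|\xi_1\|.
$$
This implies $\mu_a>\mu_1$, a contradiction.

**Step 1: When a suboptimal row is read.** We claim that whenever Step 2 or Step 3 decides to read a row $j\ne1$, one of the following holds at that moment:

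- (i) $\mu_1-x_j\le\sqrt2\,u_j$;
- (ii) $x_1-x_j\le\sqrt2\,u_j$ and $y_1\ge\|y_{-1}\|_2$.

If $j$ is read in Step 2, then $x_j+u_j\ge x_1+u_1\ge\mu_1$, so (i) holds.

Suppose $j$ is read in Step 3, and write $g_i=x_a-x_i\ge0$. The rule did not stop, so $g_j^2\le u_a^2+u_j^2\le2u_j^2$. If $a=1$, this gives (ii). If $a\ne1$, then
$$
\mu_1-x_j\le x_1+u_1-x_j=g_j+(u_1-g_1).
$$
When $u_1\le g_1$, (i) follows at once. When $u_1>g_1$, we use the fact that $j$ was preferred to arm $1$ as challenger:
$$
g_j^2-u_j^2\le g_1^2-u_1^2\le-(u_1-g_1)^2.
$$
Thus $g_j^2+(u_1-g_1)^2\le u_j^2$, and so $g_j+(u_1-g_1)\le\sqrt2\,u_j$. Again (i) holds.

**Step 2: Ordering the last reads.** Fix any moment of the run, with allocation $y$. Let $J$ be the set of rows $j\ne1$ read more than once so far, and put $z_j=y_j-h$. If $J$ is empty, (8) gives $|y|\le2nh$ and we are done. Otherwise define, with sums over $J$,
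$$
Z=\Big(\sum z_j^2\Big)^{1/2},\qquad m_j=\frac{z_j}Z,\qquad S=\sum m_j,\qquad K=1+S=\sum m_j(1+m_j).
$$
By (8), $y_1\le Z+h\sqrt{n-1}+h$. Hence $|y|\le KZ+2nh$, and it remains to show that $KZ\le4T^*(\mu)$.

Order $J$ by the time of each row's last read, and denote this order by $\preceq$. Set $r_j=(\sum_{k\preceq j}m_k^2)^{1/2}$, so that $m_j\le r_j\le1$.

Let $J'\subseteq J$ contain the rows whose last read satisfies (ii), and let $v_j$ be the value of $y_1$ at that read. At that moment every $k\preceq j$ has allocation at least $z_k$. So (ii) gives $v_j\ge Zr_j$. Applying Step 1 at the last read of $j$, when $u_j=\sqrt{2/z_j}$, yields
$$
\Delta_j\le(\sqrt2+\|\xi_j\|)\sqrt{2/z_j}-\mathbf 1\{j\in J'\}\langle\xi_1,\phi_{v_j}\rangle.
$$
Put $c_j=m_j\sqrt{1+m_j}$ and $d_j=c_j\sqrt{m_j}$. Multiply the last inequality by $d_j\sqrt{Z/2}$ and sum over $J$. The row $\sqrt{Z/2}\sum_{j\in J'}d_j\phi_{v_j}$ has squared norm at most
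$$
Q=\sum_{j,k\in J}\frac{d_jd_k}{\max\{r_j,r_k\}}.
$$
Cauchy–Schwarz and $\sum_i\|\xi_i\|^2\le1$ therefore give
$$
\sqrt{Z/2}\,\sum d_j\Delta_j\le\sqrt2\sum c_j+\Big(\sum c_j^2+Q\Big)^{1/2}. \tag{10}
$$

**Step 3: Bounding $Q$.** The term $Q$ measures how far the errors of the best arm, at different times, can add up against different challengers. Let $G(x)=\sum_{j:\,r_j\le x}d_j$. Since $1/r=1+\int_r^1x^{-2}\,dx$ for $r\in(0,1]$,
$$
Q=G(1)^2+\int_0^1\frac{G(x)^2}{x^2}\,dx.
$$
Write $d_j=m_j\sqrt{m_j(1+m_j)}$, and note that $\sum_{j:\,r_j\le x}m_j^2\le x^2$. By Cauchy–Schwarz,
$$
G(x)^2\le x^2\sum_{j:\,r_j\le x}m_j(1+m_j).
$$
Integrating, and then using $r_j\ge m_j$, we find
$$
Q\le\sum m_j(1+m_j)(2-r_j)\le\sum m_j(1+m_j)(2-m_j)=2K-\sum c_j^2.
$$
Also $\sum c_j=\sum\sqrt{m_j}\,\sqrt{m_j(1+m_j)}\le\sqrt{SK}$. Substituting both bounds in (10) gives
$$
\sqrt{Z/2}\,\sum d_j\Delta_j\le\sqrt{2K}\,(\sqrt S+1)\le\sqrt{2K}\sqrt{2(S+1)}=2K. \tag{11}
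$$

**Step 4: Comparison with $T^*$.** We have
$$
m_j(1+m_j)=(d_j\Delta_j)^{2/3}\Big(\frac{(1+m_j)^2}{\Delta_j^2}\Big)^{1/3}.
$$
Hölder's inequality, followed by (11) and (5), gives
$$
K^3\le\Big(\sum d_j\Delta_j\Big)^2\sum\frac{(1+m_j)^2}{\Delta_j^2}\le\frac{8K^2}{Z}\cdot\frac{T^*(\mu)}2.
$$
That is, $KZ\le4T^*(\mu)$. ∎

### D.2 Proof of Lemma B.2

Label the best arm of $\nu$ as arm $1$, and let $\Delta_j$ and $y^*$ refer to $\nu$. We show that Steps 2 and 3 read a row $j\ne1$ only when $y_j\le y_j^*$.

If $j$ is read in Step 2, then $\nu_j+u_j\ge\nu_1+u_1$. So $u_j>\Delta_j$, and $y_j<2/\Delta_j^2<y_j^*$.

If $j$ is read in Step 3, then $a=1$ by (9). Suppose that $y_j>y_j^*$. By (3), $\Delta_j^2-u_j^2>2/y_1^*$. Since $j$ minimizes this index, the same inequality holds for every $k\ne1$. Hence $y_k>y_k^*$ for all $k\ne1$, and
$$
y_1\ge\|y_{-1}\|_2>\|y_{-1}^*\|_2=y_1^*.
$$
But then $\Delta_j^2-u_j^2>u_1^2$, and the rule would have stopped.

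Thus $y_j\le y_j^*+h$ for all $j\ne1$ at all times. By (8) and (3), $y_1\le y_1^*+h\sqrt{n-1}+h$. Summing gives $|y|\le T^*(\nu)+2nh$. ∎

### D.3 Proof of Lemma C.1

For part 1, let $a_\ell$ and $Y_\ell$ be the arm and reward of pull $\ell$. The log-likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_\lambda$ on $\mathcal F_s$ is $D_s+W_s$, where
$$
D_s=D(\mathbf N(s),\lambda),\qquad W_s=\sum_{\ell\le s}(\mu_{a_\ell}-\lambda_{a_\ell})(Y_\ell-\mu_{a_\ell}).
$$
For every $\theta$, the process $\exp(\theta W_s-\theta^2D_s)$ is a $\mathbb P_\mu$-martingale with mean one. Take $\eta=(p-p')/2$ and $\theta=\eta/(2p)$. Optional stopping and Markov's inequality give
$$
\mathbb P_\mu(A,\ W_\sigma>\eta L)\le e^{-\theta\eta L+\theta^2pL}=e^{-\eta^2L/(4p)}.
$$
On the rest of $A$, the likelihood ratio is at most $e^{(p-\eta)L}$. So
$$
\mathbb P_\mu(A,\ W_\sigma\le\eta L)\le e^{(p-\eta)L}\,\mathbb P_\lambda(A)=O(\delta^\eta).
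$$
Both terms tend to zero.

For part 2, the open sets $\{y:D(y,\lambda)<p\}$, $\lambda\in\Lambda$, cover the compact set $\{y:|y|\le t\}$. Choose a finite subcover, indexed by $\Lambda_0$. By continuity there are $t'>t$ and $p'<p$ such that $\min_{\lambda\in\Lambda_0}D(y,\lambda)\le p'$ whenever $|y|\le t'$. If $\sigma\le t'L$ on $A$, then $A$ is the union of the finitely many events $A\cap\{D(\mathbf N(\sigma),\lambda)\le p'L\}$, $\lambda\in\Lambda_0$. Part 1 applies to each of them. ∎
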